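\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Elementary Greedy Algorithm for Connected $k$-Median Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{connected $k$-median} problem with overlapping clusters, the $n$ points of a metric space must be covered by $k$ clusters, each connected in a separately given graph, at minimum total distance to the cluster centers. Chatterjee, Rezvan and Vakilian gave an $O(\log^2 n)$-approximation when the centers are prescribed, and the same cost guarantee with $O(k\log n)$ centers when they are not. Their argument solves and rounds an exponential-size linear program, using an algorithm for budgeted node-weighted Steiner tree as a black box.

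We prove both results from scratch with two greedy loops, whose only subroutines are shortest paths and sorting. The algorithm is deterministic, has cost at most $8H^2$ times the optimum, and opens at most $2Hk$ centers, where $H\le 1+\ln n$. The main step is a one-page proof of the Lagrangian multiplier preserving guarantee of K\"onemann, Sadeghian and Sanit\`a for node-weighted prize-collecting Steiner tree.
\end{abstract}

\tableofcontents

\section{Introduction}

The $k$-median objective measures a clustering by the total distance from the points to their centers. When the points also form a network, such as a social graph or a map of adjacent districts, one may want every cluster to be connected in that network. This requirement gives the \emph{connected $k$-median} problem. We consider its \emph{overlapping} variant, in which a point may join several clusters and pays for each of them.

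Eube et al.~\cite{eube} showed that this variant is $\Omega(\log n)$-hard to approximate. They gave an $O(k\log n)$-approximation for the \emph{assignment version}, where the centers are part of the input, and an $O(k^2\log n)$-approximation for the \emph{general version}, where they must be chosen. Chatterjee, Rezvan and Vakilian~\cite{crv} replaced both ratios by $O(\log^2 n)$, at the price of opening $O(k\log n)$ centers in the general version.

The proof in~\cite{crv} has several layers. A configuration LP is solved approximately by multiplicative weights~\cite{pst,young} and then rounded at random. Its columns come from the budgeted Steiner tree algorithm of Bateni, Hajiaghayi and Liaghat~\cite{bhl}. That algorithm trims the output of an LP-based algorithm of Moss and Rabani~\cite{mr}, whose correctness in turn rests on an intricate primal-dual algorithm of K\"onemann, Sadeghian and Sanit\`a~\cite{kss}.

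\subparagraph{Our contributions.}
We replace this whole chain, including its Steiner tree part, by a short combinatorial argument. No result from the papers above is assumed. Throughout, $H:=1+\frac12+\dots+\frac1n$.

\begin{itemize}
\item \textbf{Assignment version.} We give a deterministic $8H^2$-approximation.
\item \textbf{General version (bicriteria approximation).} When every vertex is allowed as a center, the same algorithm opens at most $2Hk$ centers and pays at most $8H^2$ times the optimal cost for $k$ centers.
\end{itemize}

The asymptotic guarantees are those of~\cite{crv}. What we contribute is the proof.

\subsection{Technical Overview}

As in~\cite{crv}, we cover the vertices by connected sets rooted at centers. We choose these sets one at a time. Every uncovered vertex carries the same prize, and we select a set whose prize pays for its cost and for an opening fee. The usual analysis of greedy set cover then bounds the total cost and the number of selected sets together.

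The work lies in finding such a set. Given a root $c$, vertex weights $w$ and prizes $\pi$, we need a connected set $T\ni c$ with
\[
\pi(T)-w(T)\ \ge\ \pi(S)-O(\log n)\,w(S)\qquad\text{for every connected } S\ni c .
\]
We run the algorithm of Klein and Ravi~\cite{kr}, which repeatedly merges groups of vertices along a \emph{spider} of least price per group. We add one rule. Each group has a \emph{balance}, namely its prize minus what has been spent on it. When the best spider has price $\rho$ per group, a non-root group with balance below $2\rho$ is discarded.

For the analysis we follow only the total balance of the groups that meet $S$. The danger is that these groups waste their balance on merges with groups outside $S$. The threshold $2\rho$ prevents this, because an outside group pays its own share $\rho$ and still brings in at least $\rho$. Consequently the total can fall only when the number of groups meeting $S$ falls, and the losses form a harmonic sum.

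It matters that the logarithm multiplies $w(S)$ alone. A generic $O(\log n)$-approximation for minimum density would also lose a logarithm on the opening fee, and the direct greedy analysis would then give only $O(k\log^2 n)$ centers.

\subsection{Related Work}

\subparagraph*{Connected clustering.}
Connectivity constraints were studied for the $k$-center objective by Ge et al.~\cite{ge} and Drexler et al.~\cite{drexler}. For $k$-median, the link to node-weighted Steiner trees appears in Eube et al.~\cite{eube}. The formulation as a covering problem over rooted connected sets, accessed through an oracle, is taken from~\cite{crv}.

\subparagraph*{Node-weighted Steiner trees.}
Spiders and the decomposition argument in Lemma~\ref{lem:spider} are due to Klein and Ravi~\cite{kr}. The idea that a component pools its prizes and gives up when they run out goes back to Goemans and Williamson~\cite{gw}. Up to its constant, the \emph{statement} of Lemma~\ref{lem:oracle} is equivalent to the Lagrangian multiplier preserving (LMP) theorem claimed in~\cite{mr} and proved in~\cite{kss}; see Remark~\ref{rem:lmp}.

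The algorithm closest to our oracle is the prize-collecting Steiner forest algorithm of Bateni et al.~\cite[Section~2]{bhl}. It also either merges components or drops one in each iteration, and it also has a harmonic analysis. However, it loses the logarithm on the penalties too, and so it does not give the LMP guarantee. The two ingredients we add are the test of the \emph{unspent} prize against $2\rho$ and the potential restricted to groups that meet the comparison set. We are not aware of an earlier proof of the LMP guarantee along these lines.

\subparagraph*{Greedy covering.}
Our outer loop follows the greedy algorithm for weighted set cover~\cite{chvatal}. Replacing a bound on the number of centers by an opening fee is the Lagrangian idea familiar from Jain and Vazirani~\cite{jv}.

\section{Preliminaries and Problem Statement}

We first fix notation and then state the two theorems.

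\subparagraph*{Problem Statement.}
An instance has a set $V$ of $n$ vertices, a metric $d$ on $V$, a connected undirected graph $G=(V,E)$, and an integer $k\ge1$. A set $T\subseteq V$ is \emph{connected} if $G[T]$ is connected. We write $\cost_c(T):=\sum_{v\in T}d(v,c)$, and $f(T):=\sum_{v\in T}f(v)$ for a function $f$ on $V$.

A \emph{clustering} with center set $C\subseteq V$ is a family $(S_c)_{c\in C}$ of connected sets that covers $V$ and has $c\in S_c$ for each $c\in C$. Its cost is $\sum_{c\in C}\cost_c(S_c)$.

\begin{itemize}
\item \textbf{Assignment Version:} The input includes a nonempty set $C$ of at most $k$ centers, and $\OPT$ is the least cost of a clustering with center set $C$.
\item \textbf{General Version:} No centers are prescribed, and $\OPT$ is the least cost of a clustering with at most $k$ centers.
\end{itemize}

\begin{remark}[Input assumptions]
Distances are rationals given in binary, and we scale them to be integers. We need no bound on the aspect ratio, and of the metric axioms we use only $d\ge0$ and $d(c,c)=0$. A feasible instance with a disconnected graph is handled by running each oracle call inside the component of its root.
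\end{remark}

Both greedy loops use the following estimate. For integers $n\ge m_0>m_1>\dots>m_t\ge0$,
\begin{equation}\label{eq:harmonic}
\sum_{i=1}^{t}\frac{m_{i-1}-m_i}{m_{i-1}}
\ \le\ \sum_{i=1}^{t}\ \sum_{j=m_i+1}^{m_{i-1}}\frac1j\ \le\ H .
\end{equation}

\subparagraph*{Our Results.}
Since $H\le1+\ln n$, the following statements imply Theorems~1 and~2 of~\cite{crv}.

\begin{restatable}{theorem}{assignmentv}\label{thm:assignment}
For the assignment version, a deterministic polynomial-time algorithm finds a clustering with center set $C$ and cost at most $8H^2\cdot\OPT$.
\end{restatable}

\begin{restatable}{theorem}{bicriteria}\label{thm:general}
For the general version, a deterministic polynomial-time algorithm finds a clustering with at most $2Hk$ centers and cost at most $8H^2\cdot\OPT$.
\end{restatable}

\section{Assignment Version}

This section establishes the first theorem.

\assignmentv*

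We construct the oracle in Section~\ref{sec:oracle} and use it to cover the vertices in Section~\ref{sec:cover}. Both steps are stated so that they also apply to the general version.

\subsection{The Oracle: Rooted Prize-Collecting Connected Set}\label{sec:oracle}

\begin{lemma}\label{lem:oracle}
Given a root $c\in V$, weights $w:V\to\mathbb{Q}_{\ge0}$ with $w(c)=0$, and prizes $\pi:V\to\mathbb{Q}_{\ge0}$, one can find in deterministic polynomial time a connected set $T\ni c$ such that
\[
\pi(T)-w(T)\ \ge\ \pi(S)-2H\,w(S)\qquad\text{for every connected } S\ni c .
\]
\end{lemma}

The algorithm maintains a family of disjoint nonempty subsets of $V$, called \emph{groups}. A group need not be connected. The group containing $c$ is the \emph{root group}.

\begin{definition}
A \emph{spider} consists of a vertex $h$ and $q\ge2$ paths $L_1,\dots,L_q$ in $G$ that start at $h$ and end in $q$ different groups. Its \emph{price} is $w(h)+\sum_{i}w(L_i\setminus\{h\})$, and its \emph{ratio} is its price divided by $q$.
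\end{definition}

A path may consist of $h$ alone. The paths may overlap and may pass through any vertices of $G$. In all cases the vertex set of a spider is connected and has weight at most the price.

As $G$ is connected, a spider exists whenever there are at least two groups. To find one of minimum ratio, try every $h$ and $q$, and take shortest paths from $h$ to the $q$ nearest groups, where a path $L$ has length $w(L\setminus\{h\})$.

\begin{lemma}[after Klein and Ravi~\cite{kr}]\label{lem:spider}
If a connected set $S$ meets $m+1$ groups and $\rho$ is the minimum ratio of a spider, then $m\rho\le w(S)$.
\end{lemma}

\begin{proof}
Choose one vertex of $S$ in each of these groups and call it a terminal. Take a rooted spanning tree of $G[S]$. While the tree has at least two terminals, let $h$ be a deepest vertex whose subtree contains at least two terminals, say $q$ of them, and delete that subtree.

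The subtree of each child of $h$ contains at most one terminal, so the tree paths from $h$ to these $q$ terminals share only $h$. They therefore form a spider whose price is at most the weight of the deleted subtree. Hence that weight is at least $q\rho$. The deleted subtrees are disjoint and together contain at least $m$ terminals, so $w(S)\ge m\rho$.
\end{proof}

Each group $P$ has a \emph{balance} $b_P$ and a set $X_P$ of vertices bought for it.

\begin{framed}
\noindent\textbf{Algorithm 1: Merge or discard.}

\smallskip\noindent
Start with a group $P=\{v\}$ for every $v\in V$, with $b_P=\pi(v)$ and $X_P=\emptyset$. While there are at least two groups, do the following.
\begin{enumerate}
\item Find a spider of minimum ratio $\rho$. Let $Y$ be its vertex set, and let $P_1,\dots,P_q$ be the groups in which its paths end.
\item If any non-root group has balance less than $2\rho$, \emph{discard} one such group. Its vertices remain in $G$.
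\item Otherwise, \emph{merge} $P_1,\dots,P_q$ into $P=\bigcup_i P_i$, with
\[
b_P=\sum_i b_{P_i}-q\rho,\qquad X_P=Y\cup\bigcup_i X_{P_i}.
\]
\end{enumerate}
When only the root group $R$ remains, return $T=X_R\cup\{c\}$.
\end{framed}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Each iteration reduces the number of groups, so Algorithm~1 runs in polynomial time.

\subparagraph*{Step 1: The output is worth at least its balance.}
Every group $P$ satisfies $w(X_P)\le\pi(P)-b_P$. This holds initially, and a merge preserves it because $w(Y)\le q\rho$.

If $|P|\ge2$, then $X_P$ is connected and contains $P$. Indeed, in the merge that creates $P$, the connected set $Y$ contains each singleton $P_i$. For every other $P_i$ it meets $X_{P_i}$, which by induction is connected and contains $P_i$.

Thus $T$ is connected and contains $R$. Since $w(c)=0$, we get
\[
\pi(T)-w(T)\ \ge\ \pi(R)-w(X_R)\ \ge\ b_R .
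\]

\subparagraph*{Step 2: The loss in one iteration.}
Fix a connected set $S\ni c$, and call a group \emph{marked} if it meets $S$. The root group is always marked. Let $m+1$ be the current number of marked groups and let $\Phi$ be their total balance. Initially $\Phi=\pi(S)$, and at the end $\Phi=b_R$.

We claim that an iteration which changes $m$ to $m'$ decreases $\Phi$ by at most $2\rho\,(m-m')$. There are three cases.
\begin{itemize}
\item No marked group is discarded or merged. Then $\Phi$ and $m$ do not change.
\item A marked group is discarded. Then $m-m'=1$, and $\Phi$ decreases by less than $2\rho$.
\item A merge joins $j\ge1$ marked groups and $q-j$ unmarked groups. The new group is marked, so $m-m'=j-1$. The unmarked groups are non-root groups, so each has balance at least $2\rho$. As $q\ge2$, the decrease in $\Phi$ is at most
\[
q\rho-2\rho\,(q-j)\ =\ (2j-q)\,\rho\ \le\ 2\rho\,(j-1).
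\]
\end{itemize}

\subparagraph*{Step 3: Summing the losses.}
Iterations with $m'=m$ do not decrease $\Phi$. In any other iteration $m\ge1$, and Lemma~\ref{lem:spider} bounds the decrease by $2w(S)\,(m-m')/m$. By~\eqref{eq:harmonic}, the total decrease is at most $2H\,w(S)$. Hence $b_R\ge\pi(S)-2H\,w(S)$, and Step~1 completes the proof.
\end{proof}

\begin{remark}\label{rem:lmp}
For penalties $p\ge0$, Lemma~\ref{lem:oracle} with $\pi=2Hp$ rearranges to
\[
w(T)+2H\,p(V\setminus T)\ \le\ 2H\bigl(w(S)+p(V\setminus S)\bigr).
\]
This is the LMP inequality of~\cite[Theorem~1.1]{kss}. The proof there also compares the output with an LP lower bound. We neither need nor claim that comparison.
\end{remark}

\subsection{Greedy Covering}\label{sec:cover}

The outer loop receives a set $F\subseteq V$ of allowed centers. It maintains the set $U$ of uncovered vertices and a guess $B$ for $\OPT$.

\begin{framed}
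\noindent\textbf{Algorithm 2: Greedy covering.}

\smallskip\noindent
Start with $U=V$ and $B=1/(8H^2)$. While $U\ne\emptyset$, do the following.
\begin{enumerate}
\item Set $\pi(v)=4HB/|U|$ for $v\in U$, and $\pi(v)=0$ otherwise. For each $c\in F$, let $T_c$ be the output of Algorithm~1 with root $c$, weights $d(\cdot,c)$ and prizes $\pi$.
\item If $\pi(T_c)-\cost_c(T_c)\ge 2HB/k$ for some $c\in F$, \emph{select} one such pair $(c,T_c)$ and remove the vertices of $T_c$ from $U$. Otherwise, double $B$.
\end{enumerate}
Open every center that occurs in a selected pair. Its cluster is the union of the sets selected with it.
\end{framed}

\begin{lemma}\label{lem:cover}
Suppose that a clustering $(S^*_c)_{c\in C^*}$ of cost $\OPT$ has $C^*\subseteq F$ and $|C^*|\le k$. Then Algorithm~2 returns in polynomial time a clustering with at most $2Hk$ centers, all in $F$, and cost at most $8H^2\cdot\OPT$.
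\end{lemma}

\begin{proof}
\emph{Progress.}
Consider an iteration with $B\ge\OPT$. The sets $S^*_c$ cover $V$ and $\pi(V)=4HB$, so Lemma~\ref{lem:oracle} gives
\[
\sum_{c\in C^*}\bigl(\pi(T_c)-\cost_c(T_c)\bigr)
\ \ge\ \sum_{c\in C^*}\pi(S^*_c)-2H\cdot\OPT\ \ge\ 2HB .
\]
One of the at most $k$ terms on the left is at least $2HB/k$, so a pair is selected. Thus $B$ is doubled only when $B<\OPT$, and it never exceeds
\[
\bar B:=\max\{1/(8H^2),\ 2\,\OPT\}.
\]
Since $\OPT\le n^2\max_{u,v}d(u,v)$, the number of doublings is polynomial in the input size. Every selected set has positive prize and so covers a new vertex. Hence there are at most $n$ selections, and the running time is polynomial.

\emph{Feasibility.}
At termination all vertices are covered. The sets selected with a center $c$ are connected and all contain $c$, so their union is connected.

\emph{Centers and cost.}
Let $(c,T)$ be the $i$-th selected pair, and let $f_i:=|T\cap U|/|U|$, measured just before its selection. The selection rule says that
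\[
\cost_c(T)+\frac{2HB}{k}\ \le\ 4HB\,f_i .
\]
Therefore $f_i\ge1/(2k)$ and $\cost_c(T)\le4H\bar B f_i$. By~\eqref{eq:harmonic}, applied to the successive sizes of $U$, we have $\sum_i f_i\le H$. So at most $2Hk$ pairs are selected, and their total cost is at most
\[
4H^2\bar B=\max\{1/2,\ 8H^2\cdot\OPT\}.
\]
This total is an integer, so it is at most $8H^2\cdot\OPT$, even when $\OPT=0$. Taking unions of sets with the same center does not increase the cost.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:assignment}}

\begin{proof}
Run Algorithm~2 with $F=C$. An optimal assignment satisfies the hypothesis of Lemma~\ref{lem:cover}, so the output has its centers in $C$ and costs at most $8H^2\cdot\OPT$. Give each unopened center $c\in C$ the cluster $\{c\}$, which costs nothing.
\end{proof}

\section{General Version}

Lemma~\ref{lem:cover} already counts the opened centers, so the second theorem needs only a different choice of $F$.

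\bicriteria*

\begin{proof}
Run Algorithm~2 with $F=V$, and apply Lemma~\ref{lem:cover} to an optimal clustering with at most $k$ centers.
\end{proof}

\section{Conclusion and Open Problems}

Both guarantees of~\cite{crv} follow from two harmonic sums: one over the groups that meet an optimal cluster, and one over the uncovered vertices. The first sum also gives a short proof of the LMP guarantee for node-weighted prize-collecting Steiner tree.

Our argument never uses the triangle inequality. It is natural to ask whether using it can remove a logarithm and match the lower bound of~\cite{eube}. The argument also does not settle the question, raised in~\cite{crv}, of a polylogarithmic approximation for the general version that opens only $k$ centers.

\end{document}
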